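# Ordering by pattern noise in a strongly coupled two-mode spin-boson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly driven spins that couple strongly to lossy bosonic modes obey a classical rate equation, and small systems of this kind resemble an associative memory. Here we show, for two modes and couplings independent of the number of spins $N$, that noise on the stored patterns changes the scaling of the stationary state of this equation. For binary patterns the overlaps are of order $N^{-1/2}$ at all parameter values, and we find their limiting distribution. For Gaussian pattern noise of any fixed width, the overlap with the noisy couplings is instead at least of order $1/\log N$. It is bounded away from zero if the couplings sample their distribution evenly rather than independently. These lower bounds hold under an explicit condition on loss, gain and coupling strength, which covers both the "ferromagnetic" and the "paramagnetic" example simulated by Fiorelli *et al.* They also hold at any loss rate once the coupling is strong enough.

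---

*Introduction—* Atoms in multi-mode cavities and ions in traps form ensembles of spins that interact by exchanging bosons. When the couplings vary from spin to spin, this exchange generates the energy function of a Hopfield network [1], with one stored pattern per mode [2,3]. Whether a lossy device orders in this landscape is a dynamical question. For strong coupling and weak driving, Fiorelli *et al.* reduced it to a rate equation which in general violates detailed balance [4,5]. With two modes and $N=50$ spins they observed a crossover between a retrieval regime and a paramagnetic one, and left its size dependence open. They also noticed that a little noise on the patterns slightly increases the overlap, for reasons that remained unclear [5].

Later work addressed other regimes. For couplings scaled as $N^{-1/2}$, the mean-field equations are exact at finite times and have pattern-retrieving solutions [6]. In confocal cavities, the flip rates can mimic steepest descent [7]. That disorder may favor order is an old idea [8], with counterparts in cavity systems [9]. In particular, a mean-field study of a fermionic ground state finds that random couplings raise the photon number from order $N$ to order $N^2$, by broadening the spectrum of the coupling matrix [10]. None of these results determines the large-$N$ stationary state of the rate equation of Ref. [5].

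In this work we ask whether the small effect of pattern noise remains small as $N$ grows. In a wide parameter range, which includes the examples of Ref. [5], it does not. Binary patterns never produce macroscopic order, whereas noise of any width brings the stationary field within a logarithm of its largest possible scale. The mechanism is kinetic, since the energy landscape itself is only weakly perturbed. Complete proofs are given in the Supplemental Material.

*The spin-boson memory: a brief recap—* We consider the Hamiltonian

$$\hat H=\sum_{\mu=1,2}\hat a_\mu^\dagger\hat a_\mu+\sum_{i,\mu}g_{i\mu}\hat\sigma_i^z(\hat a_\mu+\hat a_\mu^\dagger)+\Omega\sum_i\hat\sigma^x_i .$$

Each mode loses bosons at rate $\gamma$ and gains them at rate $\kappa$, with $0\le\kappa<\gamma$. We set

$$\eta=\gamma-\kappa,\qquad k=\frac\eta2,\qquad T=\frac{\gamma+\kappa}{\gamma-\kappa},\qquad \lambda=\frac{16}{\eta^2+4}.$$

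Thus $T$ is one plus twice the occupation of the bath.

The coupling vectors $g_i\in\mathbb R^2$ are independent, with $g_i=g_0(\xi_i+sz_i)$. Here $\xi_i$ is uniform on $\{\pm1\}^2$ and $z_i$ is an independent standard Gaussian vector. For $s>0$ we denote the density of $g_i$ by $\mathcal P$. The simulations of Ref. [5] have $g_0=1$ and $\kappa/\gamma=0.9$, that is, $T=19$.

*Rates, collective field and overlaps—* For a configuration $\sigma\in\{\pm1\}^N$ define

$$h=\sum_i g_i\sigma_i,\qquad a_i=|g_i|,\qquad x_i=\lambda\, g_i\cdot h .$$

We measure time in units of $1/(2\pi\Omega^2)$. To second order in $\Omega$, spin $i$ flips at rate $W_i=w_{a_i}(\sigma_ix_i)$, where

$$w_a(x)=\frac1\pi\,\mathrm{Re}\int_0^\infty e^{-ixt-4a^2\psi(t)}\,dt,\qquad
\psi(t)=\int_0^t(t-t')e^{-kt'}(T\cos t'-i\sin t')\,dt'. \tag{1}$$

This is the rate of Ref. [5]. In the notation used there, $4\,\mathrm{Re}\,\psi=2\nu[t+f(t)]$, $-4\,\mathrm{Im}\,\psi=\lambda[t+s(t)]$ and $\Delta E_i=\sigma_ig_i\cdot h-a_i^2$.

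We take Eq. (1) as the definition of the model, also at $s=0$, where it is the limit of vanishing noise. All rates are positive, so there is a unique stationary law $\pi$. We write $\langle\cdot\rangle$ for averages under $\pi$.

The components of $h/(g_0N)$ are the overlaps with the noisy patterns. At $s=0$ they coincide with the overlaps $m_\mu=N^{-1}\sum_i\mathrm{sign}(g_{i\mu})\sigma_i$ of Ref. [5]. The quantity

$$H=\lambda|h|^2/4$$

is the coherent part of the boson number. Up to an additive constant, it is also $-\lambda$ times the Hopfield energy.

*Stationary properties for binary patterns—* Without noise, the model is solvable.

**Theorem 1.** *Let $s=0$, let $\eta,g_0>0$ and $T\ge1$ be arbitrary, and put*

$$d=4+\frac{\eta^2+4}{16\,Tg_0^2}.$$

*For almost every sequence of patterns, the stationary law of $y=\sqrt N(m_1,m_2)$ converges, with all its moments, to the density proportional to*

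$$|y_1^2-y_2^2|^{d}\,e^{-|y|^2/2}.$$

*In particular,*

$$\sqrt N\,\big\langle\max(|m_1|,|m_2|)\big\rangle\longrightarrow\frac{2\,\Gamma(1+d/2)}{\Gamma((1+d)/2)}. \tag{2}$$

The four basins of the memory survive, but only at distance of order $N^{-1/2}$ from the origin. For $T=19$ and $g_0=\eta=1$, the limit (2) is about $3.01$. Extrapolated to $N=50$ it gives $0.43$, comparable to the maximum of about $0.5$ reported in Ref. [5] for $s=0.25$. An overlap of this size therefore does not by itself indicate an ordered phase.

*Stationary properties for noisy patterns—* Besides independent couplings, we consider *evenly spread* ones. For these, the polar angle of $g_i$ is the $i/N$ quantile of the angle under $\mathcal P$. Its length is the quantile of the length, conditioned on that angle, at level $i\sqrt2 \bmod 1$. Both choices have the same limiting empirical distribution.

**Theorem 2.** *Let $s>0$. Assume either that*

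$$\eta+\frac4\eta<2g_0\sqrt T\left(1-\frac{12}{T^2\eta^2}\right), \tag{3}$$

*or that $g_0$ exceeds a finite threshold depending on $\eta,T,s$. Then there are $c,C>0$, independent of $N$, such that the following hold for all large $N$.*

*(a) For independent couplings, almost surely,*

$$\pi\big(|h|\le cN/\log N\big)\le e^{-cN/\log N}.$$

*(b) For evenly spread couplings,*

$$\pi\big(|h|\le cN\big)\le e^{-cN}.$$

*(c) From any initial configuration, the mean time to reach $|h|\ge R$ is at most $CR^3/N$. This holds for $\sqrt N\le R\le cN/\log N$ in case (a), and for $\sqrt N\le R\le cN$ in case (b).*

Condition (3) does not involve $s$. For $g_0=1$ and $T=19$ it holds throughout $0.6\le\eta\le8$, since the difference of its two sides is concave in $\eta$ and positive at both endpoints. This interval contains the "ferromagnetic" example $\eta=1$ and the "paramagnetic" example $\eta=5$ of Ref. [5]. For any fixed $\eta$ and $g_0$, the condition also holds whenever the bath is hot enough.

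In this regime the boson number is of order $N$ without noise. With noise it is at least of order $N^2/\log^2N$, and of order $N^2$ for evenly spread couplings. Since $\pi$ is continuous in $s$ at fixed $N$, the limits $s\to0$ and $N\to\infty$ of $\langle|h|\rangle/\sqrt N$ do not commute.

*Origin of the ordering—* We now outline the argument. The function $w_a$ is a probability density with mean zero and tails of order $x^{-4}$. Its approximately Gaussian center and its quartic tails were identified at small $\eta$ in Ref. [4]. In a large field, a spin is therefore almost equally likely to flip in either direction. For binary patterns the remaining bias produces only the power law in Theorem 1.

With noise, about $N/|h|$ spins have coupling vectors so nearly perpendicular to $h$ that $x_i$ is of order one. These resonant spins dominate the dynamics. A flip changes $H$ by

$$\lambda a_i^2-\sigma_ix_i. \tag{4}$$

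If the resonant spins are unpolarized, the second term averages to zero because $w_a$ has mean zero. Each flip then increases $H$ on average, and this continues as long as resonant spins are plentiful.

The difficulty is that the resonant spins can become polarized, and detailed balance is not available to control them. We use Harnack's inequality to bound the ratio $w_a(x)/w_a(-x)$ uniformly in $a$ and $x$. Spins with nearly equal couplings then shed any collective polarization above a fixed threshold, whatever the motion of $h$. Condition (3) ensures that polarization below this threshold cannot reverse the drift. The argument applies until $1/|h|$ reaches the angular resolution of the couplings. This resolution is $\log N/N$ for independent couplings and $1/N$ for evenly spread ones.

*Conclusions—* For two binary patterns, the retrieval regime of the rate equation is a finite-size effect. Under the hypotheses of Theorem 2, pattern noise produces a collective field of nearly macroscopic size, and of macroscopic size for evenly spread couplings.

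Several questions remain open. We do not know whether the logarithm in part (a), or the restriction on the parameters, can be removed. Theorem 2 controls the size of the overlap with the actual couplings. It says nothing about the direction of $h$ or the overlap with the signs of the couplings, so it establishes order rather than recall of a chosen pattern. Finally, its constants deteriorate quickly as $s\to0$, and it does not explain the magnitude of the effect seen at $N=50$.

---

# Supplemental Material

Positive constants $c,C$ may change from line to line and never depend on $N$ or $\sigma$. We write $L$ for the generator of the spin dynamics and set

$$w_a^\pm(x)=\tfrac12[w_a(x)\pm w_a(-x)],\qquad \chi(u)=\frac1{1+u^2}.$$

## I. Properties of the rates

Reading a polaron rate as a probability density is standard [11]. We also use Kolmogorov's formula [12]: for a finite positive measure $\mu$, the function $\exp\int(e^{iyt}-1-iyt)y^{-2}\mu(dy)$ is the characteristic function of an infinitely divisible law with mean zero and variance $\mu(\mathbb R)$.

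**Lemma 1.**

*(i) The function $w_a(x)$ is positive and jointly continuous for $a>0$. It is a probability density in $x$, with mean zero and variance $4Ta^2$.*

*(ii) If $r=1/(Tk)<1$, then $|w_a^-|\le\frac{2r}{1+r^2}\,w_a^+$ for all $a$ and $x$.*

*(iii) As $x\to\pm\infty$, uniformly for $a$ in compact subsets of $(0,\infty)$,*

$$w_a(x)=\frac{4Tka^2}{\pi x^4}\left(1-\frac{2}{Tx}+O(x^{-2})\right).$$

*(iv) With $C$ independent of $a$ and $x$, and for $j=1,2$,*

$$|x|w_a(x)\le C\chi(x/a),\qquad (a^2+|x|)^jw_a(x)\le C(1+a)^3 .$$

*(v) $\|w_a^-\|_1\to0$ as $a\to\infty$.*

*Proof.* For complex $z$, let $\mathcal K_z(t)=e^{-kt}(T\cos t-iz\sin t)$. Define $\psi_z$ and $w_{a,z}$ by Eq. (1) with this kernel, so that $w_{a,\pm1}(x)=w_a(\pm x)$. With $p=k+iy$, put

$$\mathcal S_z(y)=\frac1\pi\mathrm{Re}\int_0^\infty e^{-iyt}\mathcal K_z(t)\,dt=\frac1\pi\mathrm{Re}\,\frac{Tp-iz}{p^2+1}.$$

We have

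$$\pi|p^2+1|^2\,\mathcal S_z(y)=Tk(|p|^2+1)+\mathrm{Re}[-iz(\bar p^2+1)].$$

This is positive for $|z|<Tk$, because $|\bar p^2+1|\le|p|^2+1$. It is also positive for $z=1$, where it equals $k[T(1+k^2+y^2)-2y]$.

Since $\mathcal K_z(0)=T$ is real, Fourier inversion gives $\mathcal K_z(t)=\int e^{iyt}\mathcal S_z(y)\,dy$ for $t\ge0$. Hence $\int\mathcal S_z=T$ and

$$\psi_z(t)=\int(1+iyt-e^{iyt})\frac{\mathcal S_z(y)}{y^2}\,dy .$$

For these values of $z$, Kolmogorov's formula shows that $e^{-4a^2\psi_z}$ is the characteristic function of a law with mean zero and variance $4Ta^2$. It is integrable, because

$$\mathrm{Re}\,\psi_z(t)=\frac{Tk+\mathrm{Im}\,z}{1+k^2}\,t+O(1).$$

The law therefore has the continuous density $w_{a,z}$. It has as a convolution factor the compound Poisson law of its jumps of modulus greater than one. The two-jump term of that factor has a continuous, everywhere positive density. Thus $w_{a,z}>0$, which proves (i).

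For fixed $a$ and $x$, the map $z\mapsto w_{a,z}(x)$ is the real part of a holomorphic function on the disc $|z|<Tk$, and it is positive there. Harnack's inequality at $z=\pm1$ gives

$$\frac{w_a(x)}{w_a(-x)}\le\left(\frac{1+r}{1-r}\right)^2 .$$

Applying this to both $x$ and $-x$ proves (ii).

Next let $v=4a^2$ and $\phi=e^{-v\psi}$. Then $\phi(0)=1$, $\phi'(0)=0$ and $\phi''(0)=-vT$, while

$$\mathrm{Re}\,\phi'''(0)=vTk,\qquad \mathrm{Im}\,\phi''''(0)=-2vk.$$

Integrating Eq. (1) by parts six times gives (iii). The first three boundary terms have no real part.

For (iv) we use the bounds

$$\mathrm{Re}\,\psi\ge c\min(t^2,t),\qquad|\psi'|\le C\min(t,1),\qquad|\psi''|+|\psi'''|\le Ce^{-kt}.$$

The first follows from the positivity of $\mathrm{Re}\,\psi$ for $t>0$ and its behavior at zero and infinity. Split each integral at $t=1$, and note that $\phi'''=(-v\psi'''+3v^2\psi'\psi''-v^3\psi'^3)\phi$. This gives

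$$\int_0^\infty|\phi|\le C(a^{-1}+a^{-2}),\qquad\int_0^\infty|\phi'|\le C,\qquad\int_0^\infty|\phi'''|\le Ca^2 .$$

After zero, one and three integrations by parts, these integrals bound $\pi w_a$, $\pi|x|w_a$ and $\pi|x|^3w_a$, respectively. The last two bounds also give $x^2w_a\le Ca$, and (iv) follows.

Finally, $\phi(t/a)\to e^{-2Tt^2}$ as $a\to\infty$, with the integrable majorant $e^{-c\min(t^2,t)}$. Hence $aw_a(ax)$ converges pointwise to a centered Gaussian density. By Scheffé's lemma it converges in $L^1$, which proves (v). ∎

## II. Binary patterns

*Proof of Theorem 1.* As in Refs. [5,6], we divide the spins into the classes $g_i=\pm g_0(1,1)$ and $g_i=\pm g_0(1,-1)$. Let $S_1,S_2$ be the sums of $\tilde\sigma_i=\mathrm{sign}(g_{i1})\sigma_i$ over these classes. Then $m_{1,2}=(S_1\pm S_2)/N$. For a spin in class $j$ we have $\sigma_ix_i=q\tilde\sigma_iS_j$, where $q=2\lambda g_0^2$.

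The two sums are therefore independent birth-and-death chains. Write $w=w_{\sqrt2g_0}$. In a class of $n$ spins, the jump $S\to S\pm2$ has rate $\frac12(n\mp S)\,w(\mp qS)$. The stationary law is proportional to $\binom{n}{(n+S)/2}F(S)$, where $F$ is even, depends on $n$ only through its parity, and satisfies

$$\frac{F(S+2)}{F(S)}=\frac{w(-qS)}{w(q(S+2))}=1+\frac{8+4/(Tq)}{S}+O(S^{-2}).$$

The last equality holds as $S\to+\infty$, by Lemma 1(iii). The coefficient of $1/S$ equals $2d$, so $F(S)/|S|^d$ has a positive limit on each parity class.

The central limit theorem, together with the sub-Gaussian tails of the binomial law, shows that $S/\sqrt n$ converges with all moments to the density proportional to $|x|^de^{-x^2/2}$. Almost surely both classes have size $N/2+o(N)$. Rotating the coordinates gives the law of $y$. Equation (2) follows from $\max(|m_1|,|m_2|)=(|S_1|+|S_2|)/N$. ∎

## III. Resonant spins and sampling of the couplings

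From now on $s>0$. The density $\mathcal P$ is continuous, positive, even and bounded by $Ce^{-c|g|^2}$.

Under condition (3) we have $r=2/(T\eta)<1$, and we set $\tau=2r/(1+r^2)$. In the large-$g_0$ case we set $\tau=1$. In both cases $|w_a^-|\le\tau w_a^+$.

By Eq. (4), a spin contributes to $LH$ the amount

$$w_a(\sigma x)(\lambda a^2-\sigma x)=A_a(x)+\sigma O_a(x),$$

where

$$A_a=\lambda a^2w_a^+-xw_a^-,\qquad O_a=\lambda a^2w_a^--xw_a^+ .$$

The least favorable contribution at polarization at most $\tau$ is $G_a=A_a-\tau|O_a|$. Let $\Lambda(a)=\int G_a(x)\,dx$. Lemma 1(i) gives $\int A_a=\lambda a^2$ and $\int|x|w_a^+\le2a\sqrt T$. Thus $|\Lambda(a)|\le C(a+a^2)$ and

$$\Lambda(a)\ge\lambda a^2-\tau\big(\lambda a^2\|w_a^-\|_1+2a\sqrt T\big). \tag{S1}$$

With $n_\theta=(\cos\theta,\sin\theta)$, define

$$\mathcal I(\theta)=\int_0^\infty\Lambda(a)\,\mathcal P(an_\theta)\,da .$$

**Lemma 2.** *Under either hypothesis of Theorem 2, $\min_\theta\mathcal I(\theta)>0$.*

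*Proof.* The function $\mathcal I$ is continuous. Assume first (3). We claim that

$$\int_0^\infty a^2\mathcal P(an_\theta)\,da\ge g_0\int_0^\infty a\,\mathcal P(an_\theta)\,da. \tag{S2}$$

By scaling we may take $g_0=1$. As a function of $a$,

$$\mathcal P(an_\theta)\propto e^{-a^2/2s^2}\cosh(a\cos\theta/s^2)\cosh(a\sin\theta/s^2).$$

For $\theta=0$, the ratio of the two integrals is $\mathbb EX^2/\mathbb E|X|$ with $X\sim\mathcal N(1,s^2)$. This is at least $(\mathbb EX^2)^{1/2}\ge1$.

For other $\theta$, the function $\mathcal P(an_\theta)/\mathcal P(an_0)$ is nondecreasing in $a$. This follows by differentiating its logarithm and using $\tanh(bt)\ge b\tanh t$ for $0\le b\le1$ and $t\ge0$. Reweighting by a nondecreasing function cannot lower the mean of $a$, so (S2) holds.

Since $\|w_a^-\|_1\le\tau$, Eqs. (S1) and (S2) give $\mathcal I>0$ whenever $g_0\lambda(1-\tau^2)>2\tau\sqrt T$. This inequality follows from (3), because

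$$\frac{1-\tau^2}{\tau}=\frac{(1-r^2)^2}{2r(1+r^2)}\ge\frac{1-3r^2}{2r}.$$

For large $g_0$, let $\mathcal P_1$ be the density at $g_0=1$. Then Eq. (S1) gives

$$\frac{\mathcal I(\theta)}{g_0}\ge\int_0^\infty\Big[\lambda a^2-\lambda a^2\|w^-_{g_0a}\|_1-\frac{2a\sqrt T}{g_0}\Big]\mathcal P_1(an_\theta)\,da .$$

By Lemma 1(v) and dominated convergence, the last two terms contribute $o(1)$ as $g_0\to\infty$, uniformly in $\theta$. The contribution of the first is bounded below by a positive constant. ∎

Write $g_i=a_in_{\theta_i}$. For a radial interval $J$ and an arc $I$, let $\mathcal P(J\times I)$ be the probability of the corresponding polar cell.

We say that the couplings have *resolution* $\delta_N$ if $N^{-1}\sum_ie^{a_i}$ is bounded and the following holds. For every interval $J\subset(0,\infty)$ and every $\varepsilon>0$, there is $D$ such that, for all large $N$ and all arcs with $|I|\ge D\delta_N$,

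$$\big|\#\{i:a_i\in J,\ \theta_i\in I\}-N\mathcal P(J\times I)\big|\le\varepsilon N|I|. \tag{S3}$$

**Lemma 3.** *Independent couplings almost surely have resolution $\log N/N$. Evenly spread couplings have resolution $1/N$.*

*Proof.* For independent couplings, the moment condition is the strong law of large numbers. Partition the circle into equal arcs of length about $D'\log N/N$. By Bernstein's inequality, (S3) with tolerance $\varepsilon/2$ fails on a given arc with probability at most $2e^{-cN|I|}$. This is at most $N^{-3}$ for large $D'$, so a union bound and the Borel–Cantelli lemma apply.

Any arc of length at least $D\log N/N$, with $D\gg D'$, is approximated from inside and outside by unions of these arcs. It suffices to treat rational $\varepsilon$ and intervals with rational or infinite endpoints, since the rest follow by approximation.

For evenly spread couplings, consider an arc of length between $D/N$ and $2D/N$. It contains $N\mathcal P((0,\infty)\times I)+O(1)$ points, with cyclically consecutive indices. The condition $a_i\in J$ requires $i\sqrt2\bmod1$ to lie in an interval whose endpoints vary by $o(1)$ along the arc. The discrepancy of $n$ consecutive points of an irrational rotation tends to zero as $n\to\infty$, uniformly in the starting index. This gives (S3) for large $D$, and longer arcs are unions of such arcs.

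Lastly, the numbers $i\sqrt2\bmod1$, for $i\le N$, are at distance at least $1/(4N)$ from each other and from $1$. At most $4Ny$ of them therefore exceed $1-y$. The conditional length has uniformly Gaussian tails, so $\#\{i:a_i>a\}\le CNe^{-ca^2}$. This gives the moment condition. ∎

## IV. Drift of the collective field

In this section $\delta_N$ is either of the two resolutions in Lemma 3. We correct $H$ by a penalty on the polarization of blocks of spins, in the spirit of the block estimates used for hydrodynamic limits [13].

**Proposition 4.** *Under the hypotheses of Theorem 2, there are a constant $c_*>0$ and, for large $N$, a function $\Phi(\sigma)$ with $|\Phi-H|\le CN$ such that*

$$L\Phi\ge\frac{cN}{1+|h|}\qquad\text{whenever } |h|\le R_*:=c_*/\delta_N. \tag{S4}$$

*In every configuration, the change $\Delta_i$ of $\Phi$ when spin $i$ flips satisfies*

$$\Delta_i\ge-|x_i|-C,\qquad W_i|\Delta_i|^j\le C(1+a_i)^3\quad(j=1,2). \tag{S5}$$

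*Proof.* Write $h=Rn_{\theta_h}$ and $u(\theta)=\lambda R\cos(\theta-\theta_h)$. With $u_i=u(\theta_i)$ we have $x_i=a_iu_i$. Set $\varrho=N/(1+R)$ and $c_1=\min\mathcal I/(8\lambda)$.

We choose the parameters in this order: an annulus, a radius $R_0$, a tolerance $\varepsilon$, a radial partition, a number $\beta$, a large $D$, and finally $c_*$.

**Step 1: the annulus.** Partition the circle into equal arcs of length between $D\delta_N$ and $2D\delta_N$. For $R\le R_*$, the function $u$ varies by at most $2\lambda Dc_*$ on an arc. We will choose $c_*$ so that this is small, and in particular at most one. Then $\chi(u)$ varies by at most a factor of three on an arc. Also,

$$N\int_0^{2\pi}\chi(u(\theta))\,d\theta=\frac{2\pi N}{\sqrt{1+\lambda^2R^2}}\le C\varrho. \tag{S6}$$

Let $\mathcal A=\{a_-\le|g|<a_+\}$. By Lemma 1(iv), each spin contributes at least $-C\chi(u_i)$ to $LH$, with $C$ independent of $a_\pm$. If $\mathcal A$ is wide enough, (S3) and (S6) show that the spins outside $\mathcal A$ together contribute at least $-c_1\varrho$.

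We also take $\mathcal A$ wide enough that restricting the integral defining $\mathcal I$ to $[a_-,a_+)$ leaves at least $\min\mathcal I/2$. From now on, constants may depend on $a_\pm$.

By Lemma 1(i) and (iii), on $[a_-,a_+]\times\mathbb R$ we have

$$c\chi(u)^2\le w_a^+(au)\le C\chi(u)^2,\qquad |A_a(au)|+|O_a(au)|\le C\chi(u)^{3/2}. \tag{S7}$$

Changing variables from $\theta$ to $u$ near the two zeros of the cosine, and using dominated convergence, gives

$$R\int_{\mathcal A}G_a(au)\,\mathcal P(g)\,d^2g=\frac2\lambda\int_{a_-}^{a_+}\Lambda(a)\,\mathcal P(an_{\theta_h+\pi/2})\,da+o(1)$$

as $R\to\infty$, uniformly in $\theta_h$. The first term on the right is at least $8c_1$. We can therefore fix $R_0\ge1$ such that

$$N\int_{\mathcal A}G_a(au)\,\mathcal P(g)\,d^2g\ge4c_1\varrho\qquad(R\ge R_0). \tag{S8}$$

**Step 2: the blocks.** Let $\varepsilon>0$ be small. Divide $[a_-,a_+)$ into equal intervals $J$. A block $B$ consists of the spins in one polar cell $J\times I$. Let $n_B$ be its size and $p_B=n_B^{-1}\sum_{i\in B}\sigma_i$ its polarization. On any other function, a subscript $B$ denotes its value at a fixed reference point of the cell, with $x=au$.

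The functions $w_a^\pm(au)/\chi(u)^2$, $A_a(au)/\chi(u)$ and $O_a(au)/\chi(u)$ are bounded and uniformly continuous on $[a_-,a_+]\times\mathbb R$. Indeed, they are continuous and have uniform limits as $|u|\to\infty$. The function $\log\chi$ is Lipschitz.

Hence, if $|J|$ and $Dc_*$ are small enough, the following holds throughout each cell whenever $R\le R_*$:

$$|w^\pm-w_B^\pm|\le\varepsilon w_B^+,\qquad |A-A_B|,\ |O-O_B|,\ |G-G_B|\le\varepsilon\chi_B. \tag{S9}$$

Fix such a radial partition. For all large $D$, Eq. (S3) gives

$$|n_B-N\mathcal P(J\times I)|\le\varepsilon N|J||I| .$$

Since $\mathcal P$ is bounded above and below on $\mathcal A$, and $N\delta_N\ge1$, we have $n_B\ge c|J|D$. Equations (S6), (S7) and (S9) then give

$$\sum_Bn_B\chi_B\le C\varrho,\qquad\Big|\sum_Bn_BG_B-N\int_{\mathcal A}G\,\mathcal P\,d^2g\Big|\le C\varepsilon\varrho, \tag{S10}$$

with $C$ independent of $\varepsilon$ and $D$.

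**Step 3: drift up to excess polarization.** Define

$$y_B=(|p_B|-\tau-2\varepsilon)_+,\qquad\mathcal D=\sum_Bn_Bw_B^+y_B^2 .$$

By (S9), a block contributes to $LH$ at least

$$n_B\big(A_B-|p_B||O_B|-2\varepsilon\chi_B\big)\ge n_B\big(G_B-y_B|O_B|-C\varepsilon\chi_B\big).$$

Young's inequality and (S7) give

$$y_B|O_B|\le\varepsilon\chi_B+\frac{y_B^2O_B^2}{4\varepsilon\chi_B}\le\varepsilon\chi_B+\frac C\varepsilon\,w_B^+y_B^2 .$$

Sum over the blocks, use (S8) and (S10), and add the spins outside $\mathcal A$. Fixing $\varepsilon$ sufficiently small, we obtain

$$LH\ge2c_1\varrho-K\mathcal D\qquad(R_0\le R\le R_*), \tag{S11}$$

where $K$ does not depend on $D$.

**Step 4: decay of excess polarization.** Let

$$V(p)=\tfrac12(|p|-\tau-2\varepsilon)_+^2,\qquad Q=\sum_Bn_BV(p_B).$$

Then $0\le Q\le N/2$. A flip changes $Q$ by at most $2$, and leaves it unchanged if the spin is outside $\mathcal A$.

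Since $V'$ is $1$-Lipschitz, flipping $i\in B$ increases $Q$ by at most $-2\sigma_iV'(p_B)+2/n_B$. Moreover, $\sigma_iW_i=\sigma_iw_{a_i}^+(x_i)+w_{a_i}^-(x_i)$. Using (S9) and $|w_B^-|\le\tau w_B^+$, we find

$$V'(p_B)\sum_{i\in B}\sigma_iW_i\ge y_B\,n_Bw_B^+\,(|p_B|-\tau-2\varepsilon)=n_Bw_B^+y_B^2 .$$

The terms $2/n_B$ contribute at most $C\sum_B\chi_B$, which is at most $C\varrho/D$. Here $C$ depends on the radial partition but not on $D$. Hence

$$LQ\le-2\mathcal D+C\varrho/D\qquad(R\le R_*). \tag{S12}$$

This estimate also holds for $R<R_0$.

**Step 5: small fields.** Suppose $R\le R_0$. Consider the spins with $1\le a_i\le2$ whose angle lies within $1/(2R_0)$ of $\theta_h+\pi/2$. There are at least $cN$ of them, and they satisfy $|u_i|\le\lambda/2$. Each flips at a rate bounded below. By Eq. (4), its flip increases $H$ by at least $\lambda/2$, whatever its orientation. For the full sum, Lemma 1(iv) gives $LH\ge-CN$.

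Put $H_1=\lambda R_0^2/4+\lambda/2$, and define a convex function by

$$\Psi(0)=0,\qquad\Psi'(y)=\min\{1,e^{\beta(y-H_1)}\}.$$

The remainder $\Psi(H+\Delta)-\Psi(H)-\Psi'(H)\Delta$ is nonnegative, and it is nondecreasing in $\Delta>0$. Keeping it only for the spins just described gives

$$L\Psi(H)\ge\Psi'(H)\,N\left[-C+c\left(\frac{e^{\beta\lambda/2}-1}{\beta}-\frac\lambda2\right)\right].$$

Fix $\beta$, independently of $D$, so that the bracket exceeds $2c_1$.

For $R\ge R_0$, convexity gives $L\Psi(H)\ge\Psi'(H)\,LH$, and we apply (S11). Since $\Psi'(0)\le\Psi'(H)\le1$, in both ranges we have

$$L\Psi(H)\ge2c_1\Psi'(0)\,\varrho-K\mathcal D. \tag{S13}$$

**Step 6: conclusion.** Set

$$\Phi=\Psi(H)-\tfrac12KQ .$$

The terms containing $\mathcal D$ in (S12) and (S13) cancel. Choosing $D$ large, and then $c_*$ small enough for Steps 1 and 2, gives (S4).

We have $|\Psi(H)-H|\le H_1$, so $|\Phi-H|\le CN$. Finally, (S5) follows from $0<\Psi'\le1$, Eq. (4), Lemma 1(iv) and the boundedness of the rates of the spins in $\mathcal A$. ∎

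## V. Stationary state and ordering time

*Proof of Theorem 2.* We use the standard passage from a drift estimate to an exponential bound [14]. Note that $R_*^2/N\to\infty$ and $\max_ia_i\le\log(CN)=o(\sqrt N)$.

Let $U=e^{-\alpha\Phi}$, where $\alpha=\alpha_0/R_*$ and $0<\alpha_0\le1/(2\lambda)$. For $|h|\le R_*$, Eq. (S5) gives $-\alpha\Delta_i\le a_i/2+1$ for large $N$. The inequality $e^{-z}\le1-z+\frac12z^2e^{\max(-z,0)}$ then yields

$$\frac{LU}{U}\le-\alpha L\Phi+C\alpha^2\sum_i(1+a_i)^3e^{a_i/2}\le-\frac{c\alpha N}{R_*}+C\alpha^2N .$$

For a sufficiently small constant $\alpha_0$, we obtain

$$LU\le-\frac{c\alpha N}{R_*}\,U\qquad(|h|\le R_*).$$

Write $H_*=\lambda R_*^2/4$. If $|h|>R_*$, the configuration and all its neighbors have field of modulus at least $3R_*/4$. By the mean value theorem and (S5),

$$LU\le C\alpha N\,e^{-\alpha(9H_*/16-CN)}\qquad(|h|>R_*).$$

On the set $|h|\le R_*/2$ we have $U\ge e^{-\alpha(H_*/4+CN)}$. Inserting these three estimates into $\langle LU\rangle=0$ gives

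$$\pi(|h|\le R_*/2)\le CR_*\,e^{-\alpha(5H_*/16-CN)}\le e^{-cR_*}$$

for large $N$. By Lemma 3, $R_*=c_*N/\log N$ for independent couplings and $R_*=c_*N$ for evenly spread ones. This proves (a) and (b).

For (c), let $\sqrt N\le R\le R_*$, and let $t_R$ be the first time at which $|h|\ge R$. Before that time, $L\Phi\ge cN/(1+R)$. If $t_R>0$, then $|h|\le R+2\max_ia_i$ up to and including time $t_R$. Dynkin's formula therefore gives

$$\frac{cN}{1+R}\,\mathbb E\,t_R\le\frac\lambda4\big(R+2\max_ia_i\big)^2+CN\le CR^2 ,$$

which proves (c). ∎
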